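# Tensor Graphical Models without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In tensor normal and tensor elliptical graphical models, $n$ tensors with $q$ fibres of length $p$ act like $nq$ observations. We determine how much of this gain remains when ellipticity is replaced by a $\psi_\alpha$ tail bound on linear forms, with $1\le\alpha\le2$ and a sufficiently large fixed constant. The covariance is still a Kronecker product of a fixed number of well-conditioned factors. Put $\beta=2-2/\alpha$. For a precision factor with at most $s$ nonzero off-diagonal entries, $p\le s\le p^2$ and $n\ge\log^8p$, the minimax squared Frobenius risk has exact order
$$\min\Big[p,\ \frac sn\Big\{\Big(\frac ps\Big)^{\beta}+\frac{\log(ep^2/s)}{q^{\beta}}\Big\}\Big].$$
With $\rho=p/\min(p,q)^\beta$ and $n\ge\rho\log^8p$, the spectral risk has exact order $\sqrt{(\rho+\log p)/n}$. Sub-Gaussian tails therefore keep part of the gain, and sub-exponential tails keep none. For precision factors with bounded $L_1$ norm and $n\ge25\log p$, we also find how close the sub-Gaussian constant must be to one for the Gaussian entrywise rate to survive. An example shows that spatial signs can create false edges when the direction is only isotropic and sub-Gaussian.

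## 1 Introduction

Multiway arrays, such as EEG recordings and gene expression panels, are often given a covariance with one Kronecker factor per mode. The inverse of a factor defines a graph on that mode. If the mode has dimension $p$ and the product of the other dimensions is $q$, each tensor contains $q$ fibres of length $p$, and all of them carry information about this graph.

Under normality, the fibres count as separate observations. The error bounds of Sun et al. (2015), Lyu et al. (2020) and Min et al. (2022) are those of a vector graphical model with sample size $nq$. Zhou (2014) treats matrix data. For factors without sparsity, see Franks et al. (2026) and He and Cheng (2026), who obtain the spectral rate $\sqrt{p/(nq)}$ for the largest mode.

Liu et al. (2025) use spatial signs to carry the sample size $nq$ over to tensor elliptical distributions, up to an approximation term; see also Feng (2026, Section 3.8). Their radius may be arbitrarily heavy-tailed, but the whitened direction must be exactly uniform. For vector data, such symmetry is unnecessary, since moment bounds already give Gaussian rates (Avella-Medina et al., 2018). One might hope to extend the theorems of Liu et al. in the same way.

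We show that this is impossible, and we find the rates that hold instead. The obstruction is that uncorrelated fibres can all lie in one random subspace of low dimension. A tail bound limits how low that dimension can be. On $m$ coordinates, one tensor is worth, in the worst case,
$$r(m)=\min(m,q)^{\beta},\qquad \beta=2-2/\alpha, \tag{1.1}$$
fibres rather than $q$. Our contributions are the following.

(i) We obtain the minimax Frobenius and spectral rates over well-conditioned factors with at most $s\ge p$ nonzero off-diagonal entries, logarithms included. The sample size conditions are $n\ge\log^8p$ and $n\ge\{p/r(p)\}\log^8p$, respectively.

(ii) Under an additional $L_1$ bound and for $n\ge25\log p$, we obtain the exact entrywise rate and the edge strength needed for graph recovery. If the variance proxy is $1+\delta$ times the covariance, with $0\le\delta\le1$, the Gaussian rate survives exactly when $\delta\lesssim q^{-1}+\sqrt{\log p/(nq)}$.

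(iii) We give a sub-Gaussian example with an empty graph for which the inverse spatial-sign covariance has $p/2$ edges of nonvanishing strength.

The optimality claims in the Gaussian and elliptical papers above rest on Gaussian submodels, which cannot reveal this loss. Among other non-Gaussian work, Puchkin and Rakhuba (2024) assume concentration of quadratic forms. Zhang et al. (2023) study banded separable covariance estimators under sub-Gaussian and heavier tails. An error floor of $n^{-1/2}$ is familiar from random-effects models, but we know of no earlier result giving (1.1) or the rates in (i) and (ii).

Section 2 gives the model, estimators and rates. Section 3 treats spatial signs, and Section 4 concludes. The proofs are in the Appendix.

**Notations:** We write $\|A\|_\infty$, $\|A\|_2$, $\|A\|_F$ and $\|A\|_{L_1}$ for the max norm, spectral norm, Frobenius norm and largest absolute column sum. The sum of absolute entries is $\|A\|_1$, and $\|A\|_{1,\mathrm{off}}$ omits the diagonal. Put $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $[\xi]_t=(\mathbb E|\xi|^t)^{1/t}$. Throughout, $\ell=\log p$, and $p$ exceeds a suitable absolute constant. Positive constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $K,\kappa,\alpha,L,T$ below.

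## 2 Tensor Graphical Model under Tail Conditions

Section 2.1 defines the model, Section 2.2 describes the estimators, and Section 2.3 shows that they are optimal.

### 2.1 Model settings

We observe i.i.d. tensors $\mathcal T_1,\dots,\mathcal T_n\in\mathbb R^{p_1\times\cdots\times p_K}$ with
$$\mathrm{vec}(\mathcal T_i)=\mu+(\Sigma_K\otimes\cdots\otimes\Sigma_1)^{1/2}z_i,\qquad \mathbb Ez_i=0,\quad \mathbb Ez_iz_i^\top=I. \tag{2.1}$$
The law of $z_i$ is unknown. We take $\mu=0$; an unknown mean can be removed by differencing disjoint pairs of observations.

Fix a mode $k$ and write
$$p=p_k,\qquad q=\prod_{l\ne k}p_l,\qquad \Sigma=\Sigma_k,\qquad \Omega=\Sigma^{-1}.$$
For identifiability, let $\mathrm{tr}\,\Sigma_l=p_l$ for $l\ne k$. The mode-$k$ unfolding of $\mathcal T_i$ is $X_i=\Sigma^{1/2}Z_i\Psi^{1/2}\in\mathbb R^{p\times q}$, where $Z_i$ unfolds $z_i$ and $\Psi$ is the Kronecker product of the other factors. Put
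$$H_i=q^{-1}X_iX_i^\top,\qquad \hat S=n^{-1}\sum_{i=1}^nH_i,\qquad W=\hat S-\Sigma.$$
Since $\mathrm{tr}\,\Psi=q$, we have $\mathbb EH_i=\Sigma$. We drop the index $i$ for a generic observation.

### 2.2 Algorithm

Like the method of Liu et al. (2025), the estimators treat each mode separately and in one step. The constants $\kappa$ and $T$ are those of Section 2.3.

For Frobenius loss we use a constrained graphical lasso,
$$\hat\Omega_F=\operatorname*{arg\,min}_{\kappa^{-1}I\preceq\Theta\preceq\kappa I}\big\{\mathrm{tr}(\hat S\Theta)-\log\det\Theta+\lambda\|\Theta\|_{1,\mathrm{off}}\big\}. \tag{2.2}$$

For spectral loss, project the eigenvalues of $\hat S$ onto $[\kappa^{-1},\kappa]$ and invert. Call the result $\hat\Omega_2$.

For entrywise loss, form $\lceil24\ell\rceil$ disjoint groups of $\lfloor n/\lceil24\ell\rceil\rfloor$ observations. Let $\hat Q(u)$ be a median of the group means of $u^\top H_iu$, and set $\tilde S_{jl}=\{\hat Q(e_j+e_l)-\hat Q(e_j-e_l)\}/4$. Define
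$$\hat\Omega_\infty\in\operatorname*{arg\,min}\big\{\|\tilde S\Theta-I\|_\infty:\ \Theta=\Theta^\top,\ \|\Theta\|_{L_1}\le T\big\}. \tag{2.3}$$
This is a variant of CLIME (Cai et al., 2011) with a median-of-means input, as in Avella-Medina et al. (2018).

### 2.3 Theoretical Results

**Assumption 1 (Eigenvalues and sparsity).** The eigenvalues of every $\Sigma_l$ lie in $[\kappa^{-1},\kappa]$, where $\kappa\ge2$. The matrix $\Omega$ has at most $s$ nonzero off-diagonal entries, where $p\le s\le p^2$.

**Assumption 2 (Tails).** For all vectors $a$ and all $t\ge2$, we have $[a^\top z]_t\le Lt^{1/\alpha}\|a\|_2$. Here $1\le\alpha\le2$ and $L\ge L_0$, a sufficiently large absolute constant.

**Remark 1.** The cases $\alpha=2$ and $\alpha=1$ are the usual sub-Gaussian and sub-exponential conditions. The coordinates of $z$ need not be independent. Lower bounds for $\alpha=1$ also hold in every larger class, such as one defined by a bound on a single moment.

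Let $\mathcal P_\alpha(s)$ be the set of laws (2.1) satisfying Assumptions 1 and 2. Put
$$d=s/p,\qquad \nu=d^{-\beta}+q^{-\beta}\log(ep/d).$$

**Theorem 1.** *If $n\ge\log^8p$, then*
$$\inf_{\hat\Omega}\sup_{\mathcal P_\alpha(s)}\mathbb E\|\hat\Omega-\Omega\|_F^2\asymp\min\Big(p,\ \frac{s\nu}{n}\Big).$$
*The rate is attained by $\hat\Omega_F$ with $\lambda=C_1\sqrt{\nu/n}$, for a sufficiently large constant $C_1$.*

*Moreover, for all $n,q\ge1$, there is a subfamily of $\mathcal P_2(p)$ whose members all have the same matching as their graph and which has the following property. Every estimator satisfies $\|\hat\Omega-\Omega\|_F^2\ge cp/n$ with probability at least $1/2$ under some member.*

For sub-Gaussian data,
$$\frac{s\nu}{n}=\frac pn+\frac{s\log(ep^2/s)}{nq},$$
so the loss of ellipticity costs an additive term $p/n$. For sub-exponential data, $q$ disappears from the rate. In the regime $s\asymp p$ considered by Liu et al., the whole tensor improves on a single fibre by at most a factor of order $\log p$ in squared risk.

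**Remark 2.** In the matching subfamily, $\Omega$ has blocks of size at most two, $\|\Omega-I\|_2\le1/5$, and the other factors are identities. These matrices satisfy the eigenvalue, $L_1$ and irrepresentability conditions of Liu et al. They also share one Frobenius norm, of order $\sqrt p$. The lower bound for the normalized target $\Omega/\|\Omega\|_F$ of that paper is therefore $c/\sqrt n$. For $K=3$, equal dimensions tending to infinity and fixed $n$, the bound in their Theorem 1 tends to zero. Hence no estimator extends that theorem to sub-Gaussian tensors, even if the graph is known.

We next turn to the spectral norm. Let $\rho=p/r(p)$.

**Theorem 2.** *If $n\ge\rho\log^8p$, then*
$$\inf_{\hat\Omega}\sup_{\mathcal P_\alpha(s)}\mathbb E\|\hat\Omega-\Omega\|_2\asymp\sqrt{\frac{\rho+\log p}{n}},$$
*and $\hat\Omega_2$ attains the rate. The lower bound $c\min\{1,\sqrt{(\rho+\log p)/n}\}$ holds for every $n\ge1$.*

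For $\alpha=2$ the rate is $\sqrt{p/(nq)}+\sqrt{\log p/n}$. If $q\ge p$, a polylogarithmic number of sub-Gaussian tensors suffices for consistency, even without sparsity. For $\alpha<2$ one needs $n\gg p^{2/\alpha-1}$. Matrix Bernstein bounds would give $\rho\log p$ in place of $\rho+\log p$; Lemma 3 in the Appendix removes this loss.

For entrywise estimation we use two further conditions.

**Assumption 3 (Bounded $L_1$ norm).** $\|\Omega\|_{L_1}\le T$, where $T\ge2$.

**Assumption 4 (Variance proxy).** For all $a$, we have $\mathbb E\exp(a^\top z)\le\exp\{(1+\delta)\|a\|_2^2/2\}$, where $0\le\delta\le1$.

Assumption 4 implies Assumption 2 with $\alpha=2$. Gaussian data satisfy it with $\delta=0$.

**Theorem 3.** *Let $n\ge25\log p$. Consider the laws satisfying Assumptions 1 and 3 together with either Assumption 2 or Assumption 4. In these two cases set, respectively,*
$$\eta=\sqrt{\frac{\log p}{n}}\qquad\text{and}\qquad \eta=\sqrt{\frac{\log p}{nq}}+\min\Big\{\delta,\sqrt{\frac{\delta\log p}{n}}\Big\}.$$

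*(a) With probability at least $1-1/p$, we have $\|\hat\Omega_\infty-\Omega\|_\infty\le C\eta$. On this event, thresholding absolute values at $C\eta$ recovers the signed graph whenever all its edges have $|\Omega_{jl}|>2C\eta$.*

*(b) The class contains a family of laws, each with a single edge of strength at least $c\eta$, with the following properties. Every procedure selects the wrong graph with probability at least $1/2$ under some member. Every estimator has max norm error at least $c\eta/2$ with probability at least $1/2$ under some member.*

Thus the entrywise rate $\sqrt{\log p/(nq)}$ does extend beyond elliptical laws, but under Assumption 4 it extends exactly as far as $\delta\lesssim q^{-1}+\sqrt{\log p/(nq)}$. For any fixed $\delta>0$, the rate is that of a single fibre.

## 3 Spatial Signs without Ellipticity

With identity pilots, the method of Liu et al. estimates the mode-$k$ spatial-sign covariance
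$$S=p\,\mathbb E\big(XX^\top/\|X\|_F^2\big)$$
up to scale. It relies on $S$ being nearly proportional to $\Sigma$ in high dimension. This can fail if the only change to their model is that the direction is not uniform.

**Proposition 1.** *Let $p$ be even. There are diagonal factors with eigenvalues in $[1/2,3/2]$ and a random unit vector $u\in\mathbb R^{pq}$ such that $\sqrt{pq}\,u$ is centred, isotropic and satisfies Assumption 4 with $\delta=1/2$, and the following holds. If*
$$\mathrm{vec}(\mathcal T)=v(\Sigma_K\otimes\cdots\otimes\Sigma_1)^{1/2}u$$
*for any random $v>0$, then $S$ is block diagonal with $2\times2$ blocks. The correlation in each block tends to $-1/\sqrt{255}$ as $pq\to\infty$.*

The true graph is empty, while $S^{-1}$ has $p/2$ edges. This is a population error, so more data do not remove it.

## 4 Conclusion

Kronecker structure and light tails do not by themselves give the effective sample size $nq$. Under Assumptions 1 and 2 and the stated sample size conditions, the function $r(m)$ determines how much of it remains.

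We have not determined the spectral rate under an additional, growing bound on the maximum degree. We have also not optimized the factor $\log^8p$ in the sample size conditions, and the penalty in Theorem 1 depends on $s$ and $\alpha$.

## 5 Appendix

We prove the results in order. The lemmas they use are collected in Section 5.5.

### 5.1 Proof of Theorem 1

**Upper bound.** For $d\le m\le p$,
$$\frac{\log(em/d)}{r(m)}\le C\nu. \tag{5.1}$$
This is immediate for $\beta=0$. For $\beta>0$, use $1/r(m)\le m^{-\beta}+q^{-\beta}$ and the boundedness of $x^{-\beta}\log(ex)$ on $[1,\infty)$.

We first show that
$$W=W^{(1)}+W^{(2)},\qquad \mathbb E\|W^{(1)}\|_F^2\le Cs\nu/n,\qquad \|W^{(2)}\|_\infty\le\lambda. \tag{5.2}$$
Fix a column $j$, and put $h=He_j$ and $m=\lfloor d/\ell^2\rfloor$. Write $h=h'+h''$, where $h'$ keeps the $m$ entries of largest absolute value. Let $w'$ and $w''$ be the centred sample means of $h'$ and $h''$, so that $We_j=w'+w''$.

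If $m=0$, then $w'=0$. Otherwise, (5.6) gives $\|h'\|_2^2\le H_{jj}M_m$, with $M_m$ as in Lemma 1. Parts (a) and (c) of that lemma yield
$$n\mathbb E\|w'\|_2^2\le[H_{jj}]_2[M_m]_2\le C(d^{1-\beta}+dq^{-\beta})\le Cd\nu.$$
Similarly, $\|h''\|_\infty^2\le H_{jj}M_{m+1}/(m+1)$. Since $r(m+1)\ge r(d)/\ell^2$, parts (a) and (b) give
$$\big[\|h''\|_\infty\big]_{4\ell}^2\le C\ell^4/r(m+1)\le C\ell^6\nu. \tag{5.3}$$

Relabel the coordinates so that $\sigma_l^2=\mathbb Eh_l^2$ is nonincreasing. By Lemma 1(a), $\sigma_1^2+\dots+\sigma_l^2\le Cl/r(l)$. It follows that
$$\sum_{l\le d}\mathbb E(w_l'')^2\le Cd\nu/n,\qquad \sigma_l^2\le C/r(l).$$
For $l>d$, put $t_l=2\log(el/d)\in[2,4\ell]$. The condition $n\ge\ell^8$ implies $n^{-1/2+1/(4\ell)}\le C\ell^{-4}$. Apply Lemma 4(a) with $t'=4\ell$, and then (5.1) and (5.3):
$$[w_l'']_{t_l}\le Cn^{-1/2}\big\{\sqrt{t_l}\,\sigma_l+\ell^{-3}[h_l'']_{4\ell}\big\}\le C\sqrt{\nu/n}\le\lambda/e.$$
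The last step holds when $C_1$ is large enough. Therefore
$$\sum_{l>d}\mathbb E\big\{(w_l'')^2\mathbf 1(|w_l''|>\lambda)\big\}\le\lambda^2\sum_{l>d}e^{-t_l}\le d\lambda^2.$$
Place in $W^{(2)}$ those $w_l''$ with $l>d$ and $|w_l''|\le\lambda$, and place everything else in $W^{(1)}$. Summing over the columns proves (5.2).

The last step follows the argument of Rothman et al. (2008). Let $\Delta=\hat\Omega_F-\Omega$, and let $\mathbb S$ be the support of $\Omega$, so $|\mathbb S|\le2s$. On the feasible set of (2.2), the function $-\log\det$ is $\kappa^{-2}$-strongly convex. Comparing the objective at $\hat\Omega_F$ and at $\Omega$ gives
$$\frac{\|\Delta\|_F^2}{2\kappa^2}\le-\langle W,\Delta\rangle+\lambda\big(\|\Delta_{\mathbb S}\|_1-\|\Delta_{\mathbb S^c}\|_1\big)\le\big(\|W^{(1)}\|_F+2\lambda\sqrt{2s}\big)\|\Delta\|_F.$$
Hence $\mathbb E\|\Delta\|_F^2\le Cs\nu/n$. The eigenvalue constraint also gives $\|\Delta\|_F^2\le\kappa^2p$.

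**Lower bound.** Choose $m\in\{d,p\}$ with $\log(em/d)/r(m)\ge\nu/2$. Set
$$D=\max(1,\lfloor d/2\rfloor),\qquad g=\max(1,\lfloor m/(2D)\rfloor).$$
Then
$$2Dg\le\max(m,2),\qquad r(2Dg)\le2r(m),\qquad 2\sqrt g\ge\max(2,\sqrt{m/d}).$$
Form $\lfloor p/(2Dg)\rfloor$ blocks of size $2Dg$, and leave the remaining coordinates as singletons.

Define a random block diagonal matrix $A$ as follows. It vanishes on the singletons, and on each other block it equals
$$\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},$$
where $E$ is a $D\times D$ array of uniform $g\times g$ signed permutation matrices, all independent. Every row of $A$ has at most $D$ nonzero entries. The number $M$ of edges is deterministic and satisfies $s/8\le2M\le s$. By Lemma 4(b), applied conditionally on the permutations,
$$\mathbb P\big\{\|A\|_2\le C\sqrt{d+\ell}\big\}\ge1/2. \tag{5.4}$$

A uniform signed permutation contains $j$ prescribed signed entries with probability at most
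$$2^{-j}\frac{(g-j)!}{g!}\le2^{-j}(g!)^{-j/g}\le(2\sqrt g)^{-j}.$$
Also, $\binom{M}{\lceil0.9M\rceil}\le2^{M/2}$ by the entropy bound. Thus $A$ shares at least $0.9M$ signed edges with any fixed realization with probability at most $(2\sqrt g)^{-0.4M}$.

Among the realizations satisfying the norm bound in (5.4), take a maximal collection $A_1,\dots,A_J$ in which any two share fewer than $0.9M$ signed edges. Maximality gives $J\ge(2\sqrt g)^{0.4M}/2$. Hence
$$\log J\ge cM\log(em/d),\qquad \|A_i-A_j\|_F^2\ge0.2M\quad(i\ne j).$$

Let $\varepsilon^2=c_0\min(\nu/n,1/d)$. Since $\nu\le2+\ell$ and $n\ge\ell^2$, we have $\|\varepsilon A_j\|_2\le1/5$ for small $c_0$. Lemma 2 provides laws $Q_{\varepsilon A_j}\in\mathcal P_\alpha(s)$ with precision factors $I+\varepsilon A_j$. They satisfy
$$n\,\mathrm{KL}(Q_{\varepsilon A_j}\|Q_0)\le28\,n\,r(m)\,\varepsilon^2M\le56c_0M\log(em/d)\le\tfrac14\log J$$
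for small $c_0$. By Lemma 4(d), every estimator has squared error at least $cM\varepsilon^2\asymp\min(p,s\nu/n)$ with probability at least $1/2$ under one of these laws.

For the last assertion of the theorem, take $\alpha=2$, $D=g=1$ and $\varepsilon^2=c_0/n$. All $A_j$ are now signings of one matching, and $\|A_j\|_2=1$. The same argument then applies for every $n\ge1$. ∎

### 5.2 Proof of Theorem 2

**Upper bound.** By Weyl's inequality, projecting the eigenvalues moves $\hat S$ by at most $\|W\|_2$. Hence $\|\hat\Omega_2-\Omega\|_2\le2\kappa^2\|W\|_2$.

Let $t=2\log(np)$. By Lemma 1(a), we may choose $\tau=Ct^2\rho$ with $[\|H\|_2]_t\le\tau/e$. Put $\tilde H=H\mathbf 1(\|H\|_2\le\tau)$, and let $\tilde W$ be its centred sample mean. Since $\rho\le p$,
$$\mathbb E\|W-\tilde W\|_2\le2\,\mathbb E\{\|H\|_2\mathbf 1(\|H\|_2>\tau)\}\le2\tau e^{-t}\le Cn^{-1/2}.$$

Let $G$ be the centred Gaussian symmetric matrix whose entries have the same covariance as those of $\tilde H$. For a unit vector $u$ and an orthogonal projection $P$ of rank $m$, Lemma 1(a) gives
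$$\mathbb E\|PGu\|_2^2\le\mathbb E\|PHu\|_2^2\le\frac{Cm}{r(m)}\le C\{1+\rho(m/p)^\theta\}. \tag{5.5}$$
If $\beta<1$, the last step holds with $\theta=1-\beta$, because $r(p)/r(m)\le(p/m)^\beta$. If $\beta=1$, it holds with $\theta=1$, because $m/r(m)\le1+m/q$ and $\rho\ge p/q$. Lemma 3 now yields
$$\mathbb E\|G\|_2\le C\sqrt{\rho+\ell}.$$

Apply Lemma 4(c) to $\tilde W$, whose Gaussian counterpart is $G/\sqrt n$. Taking $m=p$ and $m=1$ in the bound $Cm/r(m)$ shows that $\sigma^2\le C\rho/n$ and $\sigma_*^2\le C/n$. We may take $R=2\tau/n$.

The function $n/\log^4(np)$ is increasing in $n$, and it is at least $c\rho\ell^4$ at $n=\rho\ell^8$. Therefore $R\ell^2\le C\sqrt{\rho/n}$. Each error term in Lemma 4(c) is then at most $C\sqrt{(\rho+\ell)/n}$, and so is $\mathbb E\|W\|_2$.

**Lower bound.** Let $p'=\lfloor p/2\rfloor$. The Varshamov–Gilbert bound gives $J\ge2^{p'/8}$ sign vectors $x_j$, supported on coordinates $2,\dots,p'+1$, with pairwise Hamming distances at least $p'/8$. Consider the stars
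$$B_j=\varepsilon(e_1x_j^\top+x_je_1^\top),\qquad \varepsilon^2=c_0\min\{1/(n\,r(p)),\,1/p\}.$$
Each has at most $p\le s$ nonzero entries and spectral norm at most $\sqrt{c_0}$. Any two are at spectral distance at least $\varepsilon\sqrt{p'/2}$.

Lemma 2 with a single block gives $n\,\mathrm{KL}(Q_{B_j}\|Q_0)\le14c_0p'$. For small $c_0$, Lemma 4(d) gives the lower bound $c\min(1,\sqrt{\rho/n})$.

The Bernoulli construction in Section 5.3, with $\delta=1$, is valid for every $n$. It gives the remaining term $c\min(1,\sqrt{\ell/n})$, since $\|\cdot\|_2\ge\|\cdot\|_\infty$. ∎

### 5.3 Proof of Theorem 3

**Part (a).** Fix $u\ne0$. Put $x=X^\top u/\sqrt{u^\top\Sigma u}$ and $\xi=\|x\|_2^2/q$, so that $\xi\ge0$ and $\mathbb E\xi=1$. Let $\bar\xi$ be its mean over one group, of size $b\asymp n/\ell$. We claim that $\mathbb E|\bar\xi-1|\le C\eta$.

Under Assumption 2, Lemma 1(a) gives $\mathrm{Var}\,\xi\le C$, which proves the claim.

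Under Assumption 4 we linearize the square, as in Hsu et al. (2012). For an independent $g\sim N(0,I_q)$ and $t\ge0$,
$$\mathbb Ee^{t\xi}=\mathbb E\exp\big(\sqrt{2t/q}\,g^\top x\big)\le\mathbb E\exp\{(1+\delta)t\,g^\top\Psi g/q\}.$$
Since $\mathrm{tr}\,\Psi=q$ and $\|\Psi\|_2\le C$, there is $c_1\in(0,1]$ such that
$$\log\mathbb Ee^{t(\xi-1)}\le\delta t+Ct^2/q\qquad(0\le t\le c_1q).$$
Take $t=c_1$ and use $e^y\ge1+y+y^2/3$ for $y\ge-1$. This gives $\mathrm{Var}\,\xi\le C(\delta+1/q)$, and hence
$$\mathbb E|\bar\xi-1|\le C\sqrt{\delta/b}+C/\sqrt{bq}.$$
By independence, we also have $\mathbb E\exp\{c_1\sqrt{bq}\,(\bar\xi-1-\delta)\}\le C$. Therefore
$$\mathbb E|\bar\xi-1|=2\,\mathbb E(\bar\xi-1)_+\le2\delta+C/\sqrt{bq}.$$
The smaller of these two bounds proves the claim.

By Markov's inequality, a group mean has relative error above $4C\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $p^{-3}$. A union bound over the $p^2$ nonzero vectors $e_j\pm e_l$ with $j\le l$ gives $\|\tilde S-\Sigma\|_\infty\le C\eta$ with probability at least $1-1/p$.

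Since $\Omega$ is feasible in (2.3), we have $\|\tilde S\hat\Omega_\infty-I\|_\infty\le T\|\tilde S-\Sigma\|_\infty$. The identity
$$\hat\Omega_\infty-\Omega=\Omega(\tilde S\hat\Omega_\infty-I)-\Omega(\tilde S-\Sigma)\hat\Omega_\infty$$
then gives $\|\hat\Omega_\infty-\Omega\|_\infty\le2T^2\|\tilde S-\Sigma\|_\infty$. The statement about thresholding follows directly.

**Part (b).** For $j\le J=\lfloor p/2\rfloor$ and $0<\varepsilon\le1/4$, let
$$\Sigma^{(j)}=I+\varepsilon(e_{2j-1}e_{2j}^\top+e_{2j}e_{2j-1}^\top),\qquad \Psi=I.$$
The inverse of $\Sigma^{(j)}$ has one edge, of strength at least $\varepsilon$, and satisfies Assumptions 1 and 3. Distinct inverses are $\varepsilon$-separated in max norm. We realize these covariances in two ways.

First, the tensor normal laws have divergence at most $q\varepsilon^2$ from the standard normal law. Lemma 4(d) applies with $\varepsilon=c\sqrt{\ell/(nq)}$.

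Second, suppose $\delta>0$, and let $\varepsilon\le\delta/4$ and $\pi_0=1-\delta/4$. Consider the orthonormal vectors $f_{l,\pm}=(e_{2l-1}\pm e_{2l})/\sqrt2$. Define $X$ by
$$X^\top f_{l,\pm}=\pi_0^{-1/2}\zeta_{l,\pm}\,g_{l,\pm},$$
where the $g_{l,\pm}\sim N(0,I_q)$ and the Bernoulli variables $\zeta_{l,\pm}$ are all independent. If $p$ is odd, the last row is an independent standard normal vector.

Under the reference law, every success probability is $\pi_0$. Under the $j$th law, those of $\zeta_{j,\pm}$ are changed to $\pi_0(1\pm\varepsilon)$, so the mode covariance is $\Sigma^{(j)}$.

Every success probability $\pi$ lies in $[1-\delta/2,1]$. In this basis the whitened rows $\pi^{-1/2}\zeta g$ are independent and have variance proxy at most $1/\pi\le1+\delta$. Thus Assumption 4 holds.

By data processing, the divergence from the reference law is at most the sum of two Bernoulli $\chi^2$ divergences, which is at most $8\varepsilon^2/\delta$. For every $n$, Lemma 4(d) therefore applies with $\varepsilon=c\min\{\delta,\sqrt{\delta\ell/n}\}$.

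Under Assumption 4, use whichever family has the larger $\varepsilon$. Under Assumption 2, use the second family with $\delta=1$. ∎

### 5.4 Proof of Proposition 1

Let $\Sigma=I_{p/2}\otimes\Sigma_0$ with $\Sigma_0=\mathrm{diag}(3/2,1/2)$, and let $\Psi=I$. Let $O$ be the planar rotation by $\pi/8$. Take a uniform sign $\xi$ and an independent $p\times q$ matrix $E$ of independent uniform signs. Define
$$Z=\Big\{I_{p/2}\otimes O\,\mathrm{diag}\big(\sqrt{1+\xi/2},\sqrt{1-\xi/2}\big)\Big\}E.$$
Then $\|Z\|_F^2=pq$, and we let $u$ be the unit vector whose unfolding is $Z/\sqrt{pq}$.

Given $\xi$, the matrix $Z$ has variance proxy at most $3/2$. It consists of $pq/2$ independent centred pairs with covariance $I+\xi A_0$, where
$$A_0=\frac1{2\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
So $Z$ is isotropic and satisfies Assumption 4 with $\delta=1/2$.

The radius cancels from $S$, so we may take $X=\Sigma^{1/2}Z$. Changing the sign of one pair of rows preserves the law and the norm of $X$. Hence $S$ is block diagonal.

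The ratio $\|X\|_F^2/(pq)$ lies in $[1/2,3/2]$. Given $\xi$, it converges in probability to $1+a\xi$, where $a=\mathrm{tr}(\Sigma_0A_0)/2=1/(4\sqrt2)$. The entries of $XX^\top/q$ are bounded, so each block of $S$ converges to
$$\Sigma_0^{1/2}\,\mathbb E\Big(\frac{I+\xi A_0}{1+a\xi}\Big)\Sigma_0^{1/2}=\frac1{16(1-a^2)}\,\Sigma_0^{1/2}\begin{pmatrix}15&-1\\-1&17\end{pmatrix}\Sigma_0^{1/2}.$$
The correlation of this matrix is $-1/\sqrt{255}$. ∎

### 5.5 Preliminary lemmas

The first lemma shows that a tensor is worth at least $r(m)$ fibres on $m$ coordinates.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $P$ be a fixed orthogonal projection of rank $m\ge1$, let $u$ be a fixed unit vector, and put $M_m=\max_{|I|=m}\|H_{II}\|_2$. Then:*

*(a) $[\|PHP\|_2]_t\le Ct^2m/r(m)$ for $t\ge2$, and $\mathbb E\|PHu\|_2^2\le Cm/r(m)$;*

*(b) $[M_m]_{4\ell}\le C\ell^{2/\alpha}m/r(m)$;*

*(c) $[M_m]_2\le C\{(m\ell)^{1-\beta}+m\ell^2q^{-\beta}\}$.*

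*Proof.* For unit vectors $x,y$ we have $[x^\top Xy]_t\le Ct^{1/\alpha}$. Consider $J$ compressions $U^\top XV$ of size at most $a\times b$, where $U$ and $V$ are fixed and have orthonormal columns. Using $1/4$-nets, their largest norm is at most twice a maximum of $N\le J9^{a+b}$ such bilinear forms. Taking moments of order $2t+\log N$ gives
$$\big[\max\|U^\top XV\|_2^2\big]_t\le C(a+b+\log J+t)^{2/\alpha}.$$

For $a\le m$ and $b\le q$, an $m\times q$ matrix can be cut into at most $4mq/(ab)$ blocks of size at most $a\times b$. Its squared spectral norm is at most the sum of the squared norms of the blocks. Taking $J=1$, and then $J\le p^a$ to allow for all choices of rows, we obtain
$$[\|PHP\|_2]_t\le\frac{Cm}{ab}(a+b+t)^{2/\alpha},\qquad [M_m]_t\le\frac{Cm}{ab}(a\ell+b+t)^{2/\alpha}.$$
Recall that $2/\alpha=2-\beta$. The choice $a=b=\min(m,q)$ gives the first part of (a), and also (b).

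Since $H$ is positive semidefinite,
$$\|PHu\|_2^2\le\|PHP\|_2\,u^\top Hu. \tag{5.6}$$
The second part of (a) follows from (5.6) and the Cauchy–Schwarz inequality.

For (c), if $m\ell\le q$, take $a=m$ and $b=\lceil m\ell\rceil$. Otherwise $r(m)\ge(q/\ell)^\beta$, and (b) gives the bound $Cm\ell^2q^{-\beta}$. ∎

The second lemma shows that a tensor can be worth no more than this.

**Lemma 2.** *Fix a partition of $\{1,\dots,p\}$ into blocks of size at most $m$, where $m$ is an integer. For each symmetric block diagonal $B$ with $\|B\|_2\le1/5$, there is a law $Q_B$ of the form (2.1) with $\Omega=I+B$ and all other factors equal to the identity. It satisfies Assumption 2 with an absolute constant $L_0$, and*
$$\mathrm{KL}(Q_B\|Q_0)\le7\,r(m)\|B\|_F^2.$$

*Proof.* Put $w=\min(m,q)$ and $\bar r=\lceil w^\beta\rceil$, so that $\bar r\le w$ and $\bar r\le2r(m)$. The matrix $\Sigma=(I+B)^{-1}$ satisfies $\|\Sigma-I\|_2\le1/4$ and $\|\Sigma-I\|_F\le\frac54\|B\|_F$.

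*Step 1: a bounded matrix with the right covariance.* Consider one diagonal block $\Sigma_\circ$ of $\Sigma$. For symmetric $\Gamma$ of the same size with $\|\Gamma-I\|_2\le1/2$, let $Y$ have $\bar r$ independent $N(0,\Gamma)$ columns. For a constant $b\ge7$, put
$$\mathcal E=\{\|Y\|_2>b\sqrt m\},\qquad \bar Y=Y\mathbf 1_{\mathcal E^c},\qquad D(\Gamma)=\bar r^{-1}\mathbb E_\Gamma(YY^\top\mathbf 1_{\mathcal E}).$$
The Gaussian spectral norm bound gives $\mathbb P(\mathcal E)\le e^{-b^2m/8}$. Differentiating the density, the derivative of $D$ in a symmetric direction $\Delta$ is
$$\frac1{2\bar r}\,\mathbb E_\Gamma\big\{YY^\top\mathbf 1_{\mathcal E}\,\langle\Gamma^{-1}\Delta\Gamma^{-1},YY^\top-\bar r\Gamma\rangle\big\}.$$
By the Cauchy–Schwarz inequality, its Frobenius norm is at most $Cm^4e^{-b^2m/16}\|\Delta\|_2$, with $C$ absolute. Also, $D(I)$ is scalar by rotational invariance. We can therefore fix an absolute $b$ such that, for all $m$,
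$$\|D(\Gamma)-D(\Gamma')\|_F\le\tfrac12\|\Gamma-\Gamma'\|_2,\qquad D(I)=(1-\gamma)I,\quad \gamma\in[\tfrac12,1].$$

The map
$$\Gamma\mapsto\gamma\Sigma_\circ+D(\Gamma)=I+\gamma(\Sigma_\circ-I)+D(\Gamma)-D(I)$$
is then a contraction of $\{\|\Gamma-I\|_2\le1/2\}$ into itself. At its fixed point,
$$\mathbb E\bar Y\bar Y^\top=\gamma\bar r\,\Sigma_\circ,\qquad \|\Gamma-I\|_F\le2\|\Sigma_\circ-I\|_F. \tag{5.7}$$

*Step 2: spreading it over the fibres.* Let $R$ be independent of $Y$ and uniform among $\bar r\times q$ matrices with $RR^\top=qI$. Define the rows of $X$ in this block to be
$$(\gamma\bar r)^{-1/2}\,\bar YR.$$
Do this independently for all blocks, and fold $X$ into a tensor. The entries of $R$ are centred and uncorrelated, with variance one. By (5.7), $\mathbb EX_{jl}X_{j'l'}=\Sigma_{jj'}\mathbf 1(l=l')$, as required.

The passage from the matrices $Y$ to $X$ does not depend on $B$, and $B=0$ gives $\Gamma=I$. Moreover, $\mathrm{KL}\{N(0,\Gamma)\|N(0,I)\}\le\|\Gamma-I\|_F^2/2$. Data processing and (5.7) yield
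$$\mathrm{KL}(Q_B\|Q_0)\le2\bar r\|\Sigma-I\|_F^2\le7\,r(m)\|B\|_F^2.$$

*Step 3: tails.* All constants in this step are absolute. For fixed matrices $A$ of matching size,
$$\mathbb Ee^{\langle A,R\rangle}\le e^{3\|A\|_F^2/2},\qquad \mathbb Ee^{\langle A,\bar Y\rangle}\le e^{3\|A\|_F^2/4}. \tag{5.8}$$
The second bound follows from the symmetry of $\bar Y$ and from $\cosh\langle A,\bar Y\rangle\le\cosh\langle A,Y\rangle$.

For the first, write a standard Gaussian $\bar r\times q$ matrix as $G=M^{1/2}R$, where $M=GG^\top/q$ is independent of $R$. We have $\mathbb EM=I$ and $\mathbb EM^2\preceq3I$. Rotational invariance and Hölder's inequality give $\mathbb EM^{1/2}=aI$ with $a\ge3^{-1/2}$. Now apply Jensen's inequality to $R=\mathbb E(G\mid R)/a$.

Let $A\in\mathbb R^{p\times q}$ have $\|A\|_F=1$ and row blocks $A_j$. Truncation and Gaussian concentration give, for $t\ge2$,
$$\big[\|\bar Y_j^\top A_j\|_F\big]_t^2\le C\min(m,\bar r+t)\|A_j\|_F^2.$$
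Condition on all the $Y_j$, and use (5.8) and then Minkowski's inequality in $L^{t/2}$. This gives
$$[\langle A,X\rangle]_t^2\le Ct\min(m,\bar r+t)/\bar r.$$
Conditioning instead on all the $R_j$, and using $\|A_jR_j^\top\|_F^2\le q\|A_j\|_F^2$, gives the bound $Ctq/\bar r$. Together,
$$[\langle A,X\rangle]_t^2\le Ct\Big\{1+\frac{\min(t,w)}{w^\beta}\Big\}\le Ct^{2-\beta}=Ct^{2/\alpha},$$
because $\min(t,w)\le t^{1-\beta}w^\beta$. Whitening changes this by at most an absolute factor. ∎

The next lemma refines the noncommutative Khintchine inequality. The refinement of Bandeira et al. (2023) does not suffice here, because the covariance operator of $H$ can have norm of order $p$. Our proof uses a regularized largest eigenvalue, an idea found in Batson et al. (2012) and Allen-Zhu et al. (2015). The combination of two regularizers is borrowed from bandit theory (Zimmert et al., 2019).

**Lemma 3.** *Let $G$ be a centred Gaussian symmetric $p\times p$ matrix, and let $a,b>0$ and $0<\theta\le1$. Suppose that*
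$$\mathbb E\|PGu\|_2^2\le V(m):=a^2+b^2(m/p)^\theta$$
*for every unit vector $u$ and every orthogonal projection $P$ of rank $m\ge1$. Then $\mathbb E\|G\|_2\le C(a\sqrt{\log p}+b/\theta)$, with $C$ absolute.*

*Proof.* Define
$$\omega(y)=\min\{\sqrt\ell/a,\ (py)^{\theta/2}/b\}\quad(y\ge1/p),$$
and let $\omega(y)=\omega(1/p)$ for $0<y<1/p$. This function is continuous, nondecreasing, and bounded away from zero and infinity. Hence
$$\phi(y)=\int_1^y\frac{dt}{t\,\omega(t)}$$
is an increasing $C^1$ bijection from $(0,\infty)$ onto $\mathbb R$. Put $f=\phi^{-1}$ and $F(x)=\int_{-\infty}^xf$. For symmetric $A$, define
$$\Phi(A)=\min_{x\in\mathbb R}\{x+\mathrm{tr}\,F(A-xI)\}.$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_j$. At the unique minimizer $x$, the numbers $y_j=f(\lambda_j-x)$ are positive, nonincreasing and sum to one. In particular, $y_j\le1/j$. Since $f(0)=1$ and $F\ge0$,
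$$\lambda_1\le x\le\Phi(A).$$
At $A=0$ all $y_j$ equal $1/p$, and so
$$\Phi(0)=\int_{1/p}^1\frac{dy}{y\,\omega(y)}+\frac1{\omega(1/p)}\le2a\sqrt\ell+3b/\theta. \tag{5.9}$$

The function $\Phi$ is convex. The map $A\mapsto\mathrm{tr}\,F(A)$ is $C^2$, and its Hessian is given by the divided differences of $f$ (Lewis and Sendov, 2001). By the implicit function theorem, $x$ is a $C^1$ function of $A$. Since $\nabla\Phi(A)=f(A-xI)$, the function $\Phi$ is $C^2$.

With $x$ held fixed, $x+\mathrm{tr}\,F(\cdot-xI)$ majorizes $\Phi$ and touches it at $A$. Therefore, for symmetric $B$,
$$\nabla^2\Phi(A)[B,B]\le\sum_{i,j}\frac{y_i-y_j}{\phi(y_i)-\phi(y_j)}\,(u_j^\top Bu_i)^2,$$
where the quotient is read as $y_i\omega(y_i)$ if $y_i=y_j$.

Let $i\le j$. If $y_i\le2y_j$, the mean value theorem bounds the quotient by $y_i\omega(2y_j)$. If $y_i>2y_j$, its denominator is at least $(\log2)/\omega(2y_j)$. In both cases the quotient is at most $2y_i\omega(2/j)$. Hence
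$$\nabla^2\Phi(A)[B,B]\le4\sum_iy_i\sum_j\omega(2/j)\,(u_j^\top Bu_i)^2.$$
In particular, the Hessian is bounded.

For fixed $A$, the hypothesis gives $\sum_{j\le m}\mathbb E(u_j^\top Gu_i)^2\le V(m)$. The weights $\omega(2/j)$ are nonincreasing. Summation by parts, with the convention $V(0)=0$, yields
$$\mathbb E\,\nabla^2\Phi(A)[G,G]\le4\sum_{m=1}^p\omega(2/m)\{V(m)-V(m-1)\}\le4a\sqrt\ell+12b. \tag{5.10}$$
The last step uses $m^{-\theta/2}\{m^\theta-(m-1)^\theta\}\le2\{m^{\theta/2}-(m-1)^{\theta/2}\}$.

Let $G'$ be an independent copy of $G$. Gaussian integration by parts gives
$$\mathbb E\Phi(G)=\Phi(0)+\frac12\int_0^1\mathbb E\,\nabla^2\Phi(\sqrt t\,G')[G,G]\,dt.$$
By (5.9) and (5.10), $\mathbb E\lambda_{\max}(G)\le C(a\sqrt\ell+b/\theta)$. Finally,
$$\|G\|_2\le\lambda_{\max}(G)+\lambda_{\max}(-G)+|G_{11}|,$$
where $-G$ has the law of $G$ and $\mathbb E|G_{11}|\le a+b$. ∎

We close with the published results used above. Their constants are absolute.

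**Lemma 4.**

*(a) (Pinelis, 1994, Theorem 4.1.) If $\bar\xi$ is the mean of $n$ independent copies of $\xi$ and $2\le t\le t'$, then*
$$[\bar\xi-\mathbb E\xi]_t\le C\big\{\sqrt{t/n}\,[\xi]_2+t\,n^{-1+1/t'}[\xi]_{t'}\big\}.$$
*Here the maximal term in the cited inequality is bounded by $[\max_i|\xi_i|]_t\le n^{1/t'}[\xi]_{t'}$.*

*(b) (Bandeira and van Handel, 2016.) Give independent uniform signs to the edges of a graph on $p$ vertices with maximum degree at most $D$. The signed adjacency matrix satisfies $\mathbb E\|A\|_2\le C(\sqrt D+\sqrt{\log p})$.*

*(c) (Brailovskaya and van Handel, 2024, Corollary 2.7.) Let $Y$ be a sum of independent centred symmetric $p\times p$ matrices, each of norm at most $R$. Let $G$ be the centred Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb EY^2\|_2$ and $\sigma_*^2=\sup_{\|u\|_2=\|v\|_2=1}\mathbb E(u^\top Yv)^2$. Then*
$$\mathbb E\|Y\|_2\le\mathbb E\|G\|_2+C\big(\sigma_*\ell^{1/2}+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell\big).$$

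*(d) (Fano's inequality; see Tsybakov, 2009, Chapter 2.) Suppose $J\ge16$ and $n\,\mathrm{KL}(P_j\|P_0)\le\frac14\log J$ for $1\le j\le J$. Every rule for identifying $j$ from $n$ observations errs with probability at least $1/2$ for some $j$. If the parameters are $2\Delta$-separated in a norm, every estimator therefore has error at least $\Delta$ with probability at least $1/2$ for some $j$.*
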